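# Linear Precoding for Physical Layer Multicasting with Unrestricted Block Length: Improving on the Semidefinite Relaxation Ratio Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-antenna transmitter with perfect channel knowledge sends a common message to single-antenna receivers. Finding the minimum-power beamformer is NP-hard, and the standard remedy is semidefinite relaxation (SDR) with randomization. We study the same design problem over all linear space-time precoders that have arbitrary block length, carry at most $k$ symbols per channel use (for rational $k\ge1$), and give every receiver a prescribed mutual information. We determine exactly how well this problem can be approximated in the worst case. SDR with randomization comes within $\kappa+\varepsilon$ times the minimum power, where $\kappa$ is an explicit function of $k$ and the target rate. No algorithm guarantees the factor $\kappa-\varepsilon$, however long it runs, because such an algorithm would solve the halting problem. At high rates $\kappa$ tends to 2.51 dB for one stream and 0.80 dB for two. The formula for $\kappa$ comes from a sharp bound on the expected log-determinant associated with a circular Gaussian matrix whose entries are arbitrarily correlated. The threshold theorem also holds for precoders that may conjugate symbols, such as Alamouti's, but for that class we only bound the constant.

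**Keywords:** Multicasting, downlink beamforming, space-time precoding, semidefinite relaxation, random matrices, undecidability

## I. Introduction

Suppose that an antenna array must deliver one message to $M$ subscribers whose channels it knows. Sidiropoulos, Davidson and Luo [1] formulated the search for the least costly beamformer, proved it NP-hard, and proposed SDR followed by randomization. They also observed that the relaxation computes the multicast capacity. Reaching capacity generally calls for several simultaneous streams, whereas beamforming uses one. Two questions follow. What does a limit on the number of streams really cost? And can any design method offer a better guarantee than SDR?

A fixed beamformer can cost a factor of order $M$ in power [2]. This is not the price of using one stream, since varying the beamformer in time reduces the loss to a constant [3]. Time variation is in turn a special case of linear precoding over a block of channel uses. We answer both questions for this general class, with mutual information as the measure of service.

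First, we find the exact worst-case cost of using $k$ streams. For one stream, random time-varying beamforming is optimal in the worst case. For more streams, the optimum is approached by a code whose dispersion matrices are partial derivatives acting on homogeneous polynomials.

Second, we prove that no algorithm has a better worst-case approximation ratio than SDR. This needs no complexity assumption and places no limit on running time. There are channel sets on which a single stream attains capacity exactly, and others on which it loses almost the full worst-case factor. Telling them apart is undecidable.

The second result depends on the block length being unrestricted, and the instances in its proof have very many antennas and users. It makes no assertion about typical fading channels.

*Organization:* Section II states the problem and the main result, and reviews earlier work. Section III treats the relaxation and the extremal problem that governs its accuracy. Section IV gives the algorithm, and Section V proves that its ratio cannot be improved. Section VI covers max-min fairness and other consequences, and Section VII covers widely linear precoders. Section VIII concludes. The longer proofs are in the Appendices.

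*Notation:* $(\cdot)^H$ is the conjugate transpose and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural. The vector $g$ always has independent $\mathcal{CN}(0,1)$ entries. For any matrix $G$,
$$f(G):=\log\det(I+GG^H).$$

## II. Data Model and Problem Statement

There are $N$ transmit antennas and $M$ receivers. Receiver $i$ has a flat, static channel $h_i\in\mathbb C^N$ and white circular Gaussian noise of unit variance.

A *precoder* is a tuple $W=(W_1,\dots,W_N)$ of complex $T\times D$ matrices. Given a vector $s$ of $D$ independent $\mathcal{CN}(0,1)$ symbols, antenna $n$ sends $W_ns$ over $T$ channel uses. We say that $W$ has *at most $k$ streams* if $D\le kT$. Its equivalent channel and its power are
$$W(h):=\sum_{n=1}^N[h]_nW_n,\qquad p(W):=\frac1T\sum_{n=1}^N\|W_n\|_F^2 .$$
Receiver $i$ obtains mutual information $f(W(h_i))/T$ per channel use.

Fix rational numbers $k\ge1$ and $c>0$. The quality of service (QoS) problem for the common rate $\log(1+c)$ is
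$$\mathcal Q_k:\qquad P_k:=\inf_{T,\ D\le kT,\ W}\ p(W)\quad\text{subject to}\quad \frac1Tf(W(h_i))\ge\log(1+c),\quad i=1,\dots,M.$$

*Remark 1:* For $T=D=1$ the constraints read $|w^Hh_i|^2\ge c$, which is the problem of [1]. Square diagonal matrices $W_n$ describe time-varying beamforming.

The relaxation used in [1] is
$$\mathcal Q_{\rm sdr}:\qquad P_{\rm sdr}:=\min_{X\succeq0}\ \operatorname{tr}X\quad\text{subject to}\quad h_i^HXh_i\ge c,\quad i=1,\dots,M.$$

Define a random variable $Y_k$ of mean one as follows. $Y_1$ is exponential. For $k>1$, put $q=1/k$ and let
$$\Pr\{Y_k=(1-q)j\}=(1-q)q^{j-1},\qquad j=1,2,\dots$$
Let $\kappa=\kappa_k(c)>1$ be the solution of
$$\mathbb E\log(1+\kappa cY_k)=\log(1+c).\tag{1}$$
Our main result is the following.

**Claim 1:** Let $0<\varepsilon<\kappa-1$.

i) For all nonzero channel vectors, $P_{\rm sdr}\le P_k\le\kappa P_{\rm sdr}$. Solving $\mathcal Q_{\rm sdr}$ and drawing $O(M)$ Gaussian vectors gives, with probability at least $1/2$, a feasible precoder of block length $O(M)$ and power at most $(\kappa+\varepsilon)P_{\rm sdr}$. The implied constants depend only on $k,c,\varepsilon$.

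ii) From any Turing machine one can compute a rational number $P_0>0$ and channel vectors with rational real and imaginary parts, such that:

- if the machine halts, then $P_k=P_{\rm sdr}=P_0$, and a single-stream precoder attains this value;
- if it does not halt, then $P_k\ge(\kappa-\varepsilon)P_0$.

iii) No algorithm returns, for every instance, a number in $[P_k,(\kappa-\varepsilon)P_k]$. In particular, none always returns a feasible precoder within that factor of the minimum power.

Put $\Delta_k:=-\mathbb E\log Y_k$. Convexity of $x\mapsto\log(1+e^x)$ gives
$$\mathbb E\log(1+\rho Y_k)\ge\log(1+\rho e^{-\Delta_k}),\tag{2}$$
and the difference of the two sides tends to zero as $\rho\to\infty$. Hence $\kappa_k(c)\le e^{\Delta_k}$, with equality in the limit $c\to\infty$. Table I lists these limits. Its last column is the corresponding loss when $k$ independent Gaussian beamformers are drawn in every channel use.

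**Table I. The threshold at high rates**

| $k$ | $e^{\Delta_k}$ (dB) | $\Delta_k$ (bits) | $k$ random beams (dB) |
|---|---|---|---|
| 1 | 2.51 | 0.833 | 2.51 |
| 2 | 0.80 | 0.267 | 1.17 |
| 3 | 0.50 | 0.166 | 0.76 |
| 4 | 0.36 | 0.120 | 0.57 |

### A. Review of Related Work

For fixed beamforming, Luo, Sidiropoulos, Tseng and Zhang [2] proved that the worst-case gap of SDR has order $M$. Precoders with a limited number of streams and block length one are studied in [4].

The closest work is that of Wu, Ma and So [3]. They draw a new random beamformer for each symbol and come within about 0.83 bit of capacity, or 0.39 bit when the Alamouti code is added. For $k=1$, Claim 1(i) is essentially their result. The former constant also appears in the analysis of scalar-coded transmit diversity in [5]. These papers analyze particular schemes. We add a converse for all linear precoders, the optimal schemes for $k>1$, and the impossibility of a better algorithm.

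The extremal problem of Section III is the design problem for linear dispersion codes with one receive antenna, which Hassibi and Hochwald [6] treated numerically. We solve it for codes without conjugation when the block length and the number of antennas are free. Moment and exponential estimates for Gaussian matrix series, such as [7], limit how widely the spectrum can spread. We need the opposite kind of statement, a limit on how flat it can be.

Undecidability enters through the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen [8], combined with parallel repetition [9] and Khot's smoothing construction [10]. Culf, Mastel, Paddock and Spirig [11] have already shown that quantum smooth label cover is undecidable, and Claim 3 below is a version of their result with the parameters we need. Hardness of other optimization problems in matrix variables is proved in [12]. From the NP-hardness proofs of [13] and [14] we borrow the idea of encoding a smooth game as a linear subspace and testing it with random signs or phases. There the coefficients being decoded are scalars. Here they are rectangular matrices of unbounded size and norm, which requires a different decoding argument.

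## III. Relaxation

Given a feasible precoder, let $X_{nm}=\operatorname{tr}(W_n^HW_m)/T$. Then $X\succeq0$, $\operatorname{tr}X=p(W)$, and $h^HXh=\|W(h)\|_F^2/T$. By concavity of the logarithm,
$$\frac1Tf(W(h))\le\log(1+h^HXh).\tag{3}$$
Thus $X$ is feasible for $\mathcal Q_{\rm sdr}$, and $P_{\rm sdr}\le P_k$.

The accuracy of this bound is governed by the best ergodic rate of a $k$-stream precoder in Rayleigh fading:
$$\Gamma_k(\rho):=\sup\Big\{\frac1T\,\mathbb Ef(B(g)):\ B=(B_1,\dots,B_n),\ D\le kT,\ p(B)\le\rho\Big\}.$$
The supremum includes $n$, $T$ and $D$.

The function $\Gamma_k$ is nondecreasing and unbounded, and $0\le\Gamma_k(\rho)\le\log(1+\rho)$. Two precoders can be repeated block-diagonally until their lengths agree, and their direct sum then has the average power and the average rate. Hence $\Gamma_k$ is concave. It is therefore also continuous and strictly increasing.

**Claim 2:** For every rational $k\ge1$ and every $\rho\ge0$,
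$$\Gamma_k(\rho)=\mathbb E\log(1+\rho Y_k).$$

In particular, (1) says that $\Gamma_k(\kappa c)=\log(1+c)$.

The upper bound is proved in Appendix I. It applies to every zero-mean circular Gaussian $T\times D$ matrix with $D\le kT$, whatever the correlations between its entries. For $k=1$ it is attained by $n=T=D=1$. For $k>1$ we approach it as follows.

Let $\mathcal H_d$ be the space of homogeneous polynomials of degree $d$ in $x_1,\dots,x_n$. Declare the monomials orthogonal, with $\|x^\alpha\|^2=\alpha_1!\cdots\alpha_n!$. The adjoint of $\partial/\partial x_j$ is then multiplication by $x_j$; these are the usual bosonic annihilation and creation operators. Take
$$n=\lfloor(k-1)(d+1)\rfloor+1,\qquad B_j=\sqrt{\frac{\rho}{n+d}}\ \frac{\partial}{\partial x_j}:\ \mathcal H_{d+1}\to\mathcal H_d.\tag{4}$$
Then $D/T=(n+d)/(d+1)\le k$. Euler's identity gives $\sum_jB_jB_j^H=\rho I$, so $p(B)=\rho$.

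The inner product is invariant under unitary changes of variables. Hence $B(g)$ has the singular values of $\|g\|B_1$, and the eigenvalues of $B(g)B(g)^H$ are
$$\frac{\rho\|g\|^2}{n+d}\,(1+\alpha_1),\qquad|\alpha|=d.$$
Let $d\to\infty$. Then $\|g\|^2/(n+d)\to1-q$ in probability. For a uniformly chosen monomial,
$$\Pr\{\alpha_1\ge j\}=\prod_{l=0}^{j-1}\frac{d-l}{n+d-1-l}\longrightarrow q^j.$$
A random eigenvalue therefore converges in law to $\rho Y_k$. Fatou's lemma gives the lower bound in Claim 2.

## IV. Algorithm

Since $\Gamma_k$ is strictly increasing, we can fix a precoder $B=(B_1,\dots,B_n)$ with at most $k$ streams, power at most $(\kappa+\varepsilon/2)c$, and ergodic rate strictly above $\log(1+c)$. It can be a scalar for $k=1$ and the code (4) for $k>1$. It does not depend on the channels. The algorithm has three steps.

1. Solve $\mathcal Q_{\rm sdr}$ to obtain $X_{\rm opt}$.
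2. Draw independent vectors $w_1,\dots,w_n\sim\mathcal{CN}(0,X_{\rm opt}/c)$, and form the precoder with $W(h)=\sum_j(w_j^Hh)B_j$.
3. Repeat step 2 independently $m$ times and return the direct sum.

*Proof of Claim 1(i):* For one draw, $W(h_i)=t_iB(g)$, where $t_i^2=h_i^HX_{\rm opt}h_i/c\ge1$ and $g$ is a standard Gaussian vector depending on $i$. The rate of user $i$ in that block is thus at least $f(B(g))/T$. This variable has mean above $\log(1+c)$ and a finite variance that depends only on $B$.

The power of one draw has mean $p(B)P_{\rm sdr}/c\le(\kappa+\varepsilon/2)P_{\rm sdr}$. It is a positive semidefinite quadratic form in circular Gaussian variables, so its variance is at most its squared mean.

Rates and powers average under direct sums. By Chebyshev's inequality, each of the $M$ rate constraints fails with probability $O(1/m)$, and so does the power bound $(\kappa+\varepsilon)P_{\rm sdr}$. Hence $m=O(M)$ suffices. Letting $\varepsilon\to0$ gives $P_k\le\kappa P_{\rm sdr}$. □

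## V. Optimality among All Algorithms

### A. Games

In a *projection game*, a pair of questions $(u,y)$ is drawn from a finitely supported rational distribution $\mu$. Alice receives $u$ and answers with an element $a$ of a finite nonempty set $\mathcal A_u$. Bob receives $y$ and answers $b$. They win if $\pi_{uy}(a)=b$, where the maps $\pi_{uy}$ are given. The *entangled value* is the supremum of the winning probability when the players cannot communicate but may measure their own parts of a shared finite-dimensional quantum state.

Call a family of numbers or matrices $(W_{u,a})$ *consistent* if, for all $y$ and $b$, the sum
$$\sum_{a:\ \pi_{uy}(a)=b}W_{u,a}\tag{5}$$
is the same for every $u$ with $\mu(u,y)>0$. Call the game *perfect* if there is a consistent family of orthogonal projectors on some $\mathbb C^T$ with $\sum_aW_{u,a}=I$ for every $u$.

Call the game *$\zeta$-smooth* if $u$ is uniform on its range $U$ and, for some $t$:

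- each $\pi_{uy}$ is at most $t$-to-one;
- for all $u$ and $a\ne a'$, $\ \Pr\{\pi_{uy}(a)=\pi_{uy}(a')\mid u\}\le\zeta/t^2$.

**Claim 3:** For every $\zeta\in(0,1)$ there is a computable map from Turing machines to $\zeta$-smooth projection games. The game is perfect if the machine halts, and has entangled value at most $\zeta$ otherwise.

Appendix II derives this from [8] and [9].

### B. Channels

Given a game, create one antenna for each pair $(u,a)$. Let $\Pi$ be the orthogonal projector of $\mathbb C^N$ onto the consistent vectors. It is a real symmetric matrix with computable rational entries.

Create one receiver for each $u\in U$ and each $z\in\{\pm1,\pm\mathrm i\}^{\mathcal A_u}$. Its channel is
$$h_{u,z}=\Pi z,\tag{6}$$
where $z$ is extended by zeros outside the antennas of $u$.

Let $\Pi W$ be the precoder obtained by applying $\Pi$ to each matrix entry across the antennas. Then $\Pi W$ is consistent, $p(\Pi W)\le p(W)$, and
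$$W(h_{u,z})=\sum_az_a(\Pi W)_{u,a}.\tag{7}$$

**Claim 4:** For all $\rho>0$ and $\eta\in(0,1)$ there is $\zeta\in(0,1)$ with the following property. Suppose the game is $\zeta$-smooth and has entangled value at most $\zeta$. Then every precoder with at most $k$ streams and power at most $\rho|U|$ satisfies
$$\frac1T\,\mathbb E_u\mathbb E_z\,f(W(h_{u,z}))<\Gamma_k(\rho)+\eta,$$
where $u$ and then $z$ are chosen uniformly. For square diagonal precoders, it suffices that the value without entanglement be at most $\zeta$.

The proof is in Appendix III.

*Proof of Claim 1(ii) and (iii):* Put $\rho=(\kappa-\varepsilon)c$, and choose $\eta\in(0,1)$ with $\Gamma_k(\rho)+\eta\le\log(1+c)$. Take $\zeta$ from Claim 4, the game from Claim 3, the channels (6), and $P_0=c|U|$.

If the machine does not halt, Claim 4 shows that no precoder of power at most $\rho|U|$ is feasible. Hence $P_k\ge(\kappa-\varepsilon)P_0$.

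If it halts, multiply the projectors of the perfect game by $\sqrt c$ and use them as a precoder with $D=T$. Its power is $P_0$. Projectors that sum to the identity are mutually orthogonal, so each matrix (7) is $\sqrt c$ times a unitary matrix. Every user therefore has rate $\log(1+c)$. Moreover,
$$\mathbb E_u\mathbb E_z\,h_{u,z}h_{u,z}^H=\Pi/|U|,$$
so any $X$ feasible for $\mathcal Q_{\rm sdr}$ has $\operatorname{tr}X\ge c|U|$. This proves (ii).

For (iii), apply (ii) with $\varepsilon/2$ in place of $\varepsilon$. If a channel vector is zero, the instance is infeasible and the machine does not halt. Otherwise, compare the algorithm's output, divided by $P_0$, with a fixed rational number in $(\kappa-\varepsilon,\kappa-\varepsilon/2)$. This would decide whether the machine halts. □

Randomized algorithms with bounded error are excluded as well, since with unlimited time their decisions can be computed deterministically.

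## VI. Max-Min Fairness and Other Consequences

For a power budget $P$, let $R_k$ be the supremum of $\min_if(W(h_i))/T$ over precoders with at most $k$ streams. The multicast capacity is $C=\log(1+\rho_*)$, where $\rho_*$ is the maximum of $\min_ih_i^HXh_i$ over $X\succeq0$ with $\operatorname{tr}X\le P$.

**Corollary 1:** Always $C-\Delta_k\le R_k\le C$. For $0<\varepsilon<\Delta_k$, no algorithm returns a number in $[R_k-\Delta_k+\varepsilon,R_k]$ for all channels and budgets.

*Proof:* The upper bound is (3). If $\log(1+c)<\Gamma_k(\rho_*)$, then $P_k\le\kappa cP/\rho_*<P$. Hence $R_k\ge\Gamma_k(\rho_*)$, which is at least $C-\Delta_k$ by (2).

For the second statement, use Claims 3 and 4 with $\rho=c$ and $P=c|U|$. The two cases give $R_k=\log(1+c)$ and $R_k\le\Gamma_k(c)+\eta$. The difference tends to $\Delta_k-\eta$ as $c\to\infty$. □

**Corollary 2:** The supremum of $P_k/P_{\rm sdr}$ over all instances is $\kappa_k(c)$. For one stream and a fixed number $N\ge2$ of antennas, the supremum is the root $\kappa^{(N)}$ of
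$$\mathbb E\log(1+\kappa^{(N)}cN\beta)=\log(1+c),\qquad\beta\sim\mathrm{Beta}(1,N-1).$$

The first statement follows from Claim 1, because $P_{\rm sdr}$ is computable to any accuracy. The second is proved at the end of Appendix I. It shows that the elliptic scheme of [3], a time-varying use of the randomization randA of [1], is optimal in the worst case for each array size. At high rates $\kappa^{(N)}$ tends to 1.94 dB for $N=4$ and 2.23 dB for $N=8$.

On individual instances, long blocks and genuine mixing across time can both be necessary.

**Corollary 3:** Let $0<\varepsilon<\kappa_1(c)-1$, and fix one of the following classes of single-stream precoders:

a) those whose block length is at most a given computable function of the instance;

b) the time-varying beamformers, of any length.

There is an instance on which some single-stream precoder attains $P_{\rm sdr}$, while every feasible precoder in the class has power at least $(\kappa_1(c)-\varepsilon)P_{\rm sdr}$.

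*Proof:* For (a), decrease $\varepsilon$ so that $\kappa_1(c)-\varepsilon$ is rational. For bounded block length, the existence of a feasible precoder of power below $(\kappa_1(c)-\varepsilon)P_0$ is a question about finitely many polynomial inequalities. It is decidable by Tarski's theorem. If the assertion failed, this test would decide the halting problem by Claim 1(ii).

For (b), start from the magic square game [15], in which Alice fills a row or column and Bob fills one of its cells. It is a perfect projection game whose value without entanglement is below one. Apply Steps 2 and 3 of Appendix II, using Raz's theorem [16] that this value tends to zero under parallel repetition. Then argue as for Claim 1(ii), using the last sentence of Claim 4. □

## VII. The Case of Widely Linear Precoding

Codes such as Alamouti's act separately on the real and imaginary parts of the symbols. They are described by complex $T\times D$ matrices acting on $D\le2kT$ real symbols of unit variance. The power is still $p(W)$, and $f$ is replaced by
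$$f^{\rm w}(G)=\tfrac12f(\widehat G),\qquad\widehat G=\begin{bmatrix}G\\ \overline G\end{bmatrix}.$$
Define $P_k^{\rm w}$ and $\Gamma_k^{\rm w}$ accordingly, and define $\kappa^{\rm w}_k(c)$ by $\Gamma_k^{\rm w}(\kappa_k^{\rm w}(c)\,c)=\log(1+c)$.

**Claim 5:** Claim 1 holds with $P_k^{\rm w}$ and $\kappa_k^{\rm w}(c)$ in place of $P_k$ and $\kappa_k(c)$. Furthermore,
$$1<\kappa_{2k}(c)\le\kappa_k^{\rm w}(c)\le\kappa_k(c).$$

*Proof:* Fischer's determinant inequality gives $f^{\rm w}(G)\le f(G)$. Direct computation gives $f^{\rm w}([G,\ \mathrm iG]/\sqrt2)=f(G)$. Hence (3) persists, every linear precoder has a widely linear equivalent, and $\Gamma_k\le\Gamma_k^{\rm w}\le\Gamma_{2k}$.

The concavity argument of Section III and the proofs in Sections IV and V use the definition of $\Gamma_k$, not its evaluation, so they carry over. Appendix III uses $f$ only through the estimates (13) and (14), which are verified there for $f^{\rm w}$ too. □

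For one stream, the supremum of this threshold over $c$ lies between 0.80 dB and the 1.17 dB attained by the randomized Alamouti scheme of [3]. We have not determined its exact value.

## VIII. Conclusions

With unrestricted block length, limiting a linear multicast precoder to $k$ streams costs at most the factor $\kappa_k(c)$ in power. This factor is the exact worst-case gap of SDR, and it is also the boundary between approximation ratios that can be reached efficiently and ratios that no algorithm can guarantee.

The value of the widely linear constant remains open. It would also be useful to find the corresponding threshold when the receivers are restricted to linear equalization.

## Appendix I
## Proof of Claim 2 and Corollary 2

We prove the upper bound in Claim 2. Repeating the precoder block-diagonally and adding zero columns, we may assume $D=kT$. Let
$$\varphi(x)=\int_0^x\frac{1-e^{-v}}{v}\,dv.$$
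Differentiation in $x$ verifies that
$$\log(1+x)=\int_0^\infty\varphi(tx)e^{-t}\,dt,\qquad x\ge0.\tag{8}$$
Fix $n,T,D$, and let $\Phi(s)$ be the maximum of $\frac1T\mathbb E\operatorname{tr}\varphi(B(g)B(g)^H)$ over the compact set $p(B)=s$. By (8), it suffices to prove
$$\Phi(s)\le\mathbb E\varphi(sY_k),\qquad s\ge0.\tag{9}$$
We use $\varphi$ because its stationarity conditions control exactly the terms produced by Gaussian integration by parts.

*Step 1: Stationarity.* Let $s>0$ and let $B$ be a maximizer. Write $G=B(g)$ and
$$A=GG^H,\quad\tilde A=G^HG,\quad S=\sum_jB_jB_j^H,\quad\tilde S=\sum_jB_j^HB_j.$$
The objective is continuously differentiable, so there is a Lagrange multiplier $\lambda$ for the constraint $\operatorname{tr}S=sT$.

For Hermitian $H$, the variation $\delta B_j=HB_j/2$ changes $\operatorname{tr}S$ at rate $\operatorname{tr}(HS)$. It changes $\mathbb E\operatorname{tr}\varphi(A)$ at rate $\operatorname{tr}(H\,\mathbb E[A\varphi'(A)])$. Variations on the right behave in the same way. Since $x\varphi'(x)=1-e^{-x}$,
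$$I-\mathbb Ee^{-A}=\lambda S,\qquad I-\mathbb Ee^{-\tilde A}=\lambda\tilde S.$$

Put $\ell=\frac1T\mathbb E\operatorname{tr}e^{-A}\in(0,1)$ and $\tilde\ell=1-q+q\ell$, where $q=T/D$. Taking traces gives $\lambda s=1-\ell>0$. Using $\operatorname{tr}S^2\ge(sT)^2/T$ and $\operatorname{tr}\tilde S^2\ge(sT)^2/D$, we obtain
$$\mathbb E\operatorname{tr}(Se^{-A})=sT-\lambda\operatorname{tr}S^2\le sT\ell,\qquad\mathbb E\operatorname{tr}(\tilde Se^{-\tilde A})\le sT\tilde\ell.\tag{10}$$

*Step 2: Integration by parts.* For $r\ge1$,
$$\frac{\partial}{\partial\bar g_j}\big(G^HA^{r-1}\big)=\sum_{l=0}^{r-1}\tilde A^{\,l}B_j^HA^{r-1-l}.$$
Summing the power series of the entire function $\varphi'$ yields
$$\frac{\partial}{\partial\bar g_j}\big(G^H\varphi'(A)\big)=\int_0^1e^{-(1-\theta)\tilde A}B_j^He^{-\theta A}\,d\theta.$$
The function $G^H\varphi'(A)$ and this derivative are bounded. We may therefore apply the identity $\mathbb E[g_jF]=\mathbb E[\partial F/\partial\bar g_j]$ to
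$$\operatorname{tr}(I-e^{-A})=\sum_jg_j\operatorname{tr}\big(B_jG^H\varphi'(A)\big).$$
This gives
$$T(1-\ell)=\int_0^1\mathbb E\sum_j\operatorname{tr}\big(B_je^{-(1-\theta)\tilde A}B_j^He^{-\theta A}\big)\,d\theta.$$

Let $(x_a,v_a)$ and $(\tilde x_b,\tilde v_b)$ be complete orthonormal eigensystems of $A$ and $\tilde A$. The integrand equals
$$\mathbb E\sum_{j,a,b}|v_a^HB_j\tilde v_b|^2\,e^{-\theta x_a}e^{-(1-\theta)\tilde x_b}.$$
By Hölder's inequality, it is at most
$$\big(\mathbb E\operatorname{tr}(Se^{-A})\big)^\theta\big(\mathbb E\operatorname{tr}(\tilde Se^{-\tilde A})\big)^{1-\theta}.$$
With (10), we conclude that
$$1-\ell\le s\int_0^1\ell^{\,\theta}\tilde\ell^{\,1-\theta}\,d\theta.\tag{11}$$

*Step 3: Solving the inequality.* If $q=1$, (11) says that $\ell\ge1/(1+s)$. If $q<1$, the integral equals $(1-q)(1-\ell)/\log(\tilde\ell/\ell)$. Then $\tilde\ell/\ell\le e^{(1-q)s}$, that is,
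$$\ell\ge\frac{1-q}{e^{(1-q)s}-q}.$$
In both cases the bound is
$$\ell\ge\mathbb Ee^{-sY_k}.\tag{12}$$

*Step 4: Varying the power.* $\Phi$ is the maximum, over $p(B)=1$, of the functions
$$s\mapsto\frac1T\mathbb E\operatorname{tr}\varphi\big(sB(g)B(g)^H\big).$$
Each is 1-Lipschitz, so $\Phi$ is too. At a point of differentiability, $\Phi'$ equals the derivative of any of these functions that attains the maximum there. By (12), for almost every $s$,
$$\Phi'(s)=\frac{1-\ell}{s}\le\frac{1-\mathbb Ee^{-sY_k}}{s}=\frac{d}{ds}\mathbb E\varphi(sY_k).$$
Integrating from $\Phi(0)=0$ proves (9). □

*Proof of the second statement of Corollary 2:* For the upper bound, run Section IV with a scalar $B$ and $w=\sqrt{N/c}\,X_{\rm opt}^{1/2}v$, where $v$ is uniform on the unit sphere. The covariance of $w$ is unchanged, and $|w^Hh_i|^2$ has the law of $t_i^2N\beta$ with $t_i\ge1$. The law of large numbers gives $P_1\le\kappa^{(N)}P_{\rm sdr}$.

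For the lower bound, let $W$ have one stream and power $\rho$. By (8) and (9), for all $t\ge0$,
$$\frac1T\mathbb E\operatorname{tr}\varphi\big(tW(g)W(g)^H\big)\le\log(1+t\rho).$$
Put $h=\sqrt N\,g/\|g\|$ and average over $t=N\beta$, with $\beta$ independent of $g$. The product $\beta\|g\|^2$ is exponential with mean one and independent of $h$. So (8) gives
$$\frac1T\mathbb Ef(W(h))\le\mathbb E\log(1+\rho N\beta).$$

Now take the channels to be a finite $\delta$-net of the sphere of radius $\sqrt N$. The choice $X=cI/N$ shows that $P_{\rm sdr}\le c$. The function $\sigma\mapsto\log(1+\sigma^2)$ is 1-Lipschitz, so $h\mapsto f(W(h))/T$ is $\sqrt\rho$-Lipschitz. Feasibility therefore forces
$$\mathbb E\log(1+\rho N\beta)\ge\log(1+c)-\delta\sqrt\rho.$$
For small $\delta$, this excludes all powers up to any given number below $\kappa^{(N)}c$. □

## Appendix II
## Proof of Claim 3

We use two published results.

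**MIP\* = RE** [8]. From a Turing machine one can compute a finite two-player game with a rational question distribution and the following properties. If the machine does not halt on empty input, the entangled value is at most $1/2$. If it halts, there are projective measurements on a common finite-dimensional space, one for each question of each player, such that for every question pair of positive probability:

- the two measurements commute;
- the projectors of any rejected pair of answers have product zero.

Such strategies are called PCC in [8] and oracularizable in [11].

**Parallel repetition** [9, Theorem 1]. There are absolute constants $C_1,C_2>0$ with the following property. If a projection game has entangled value $v$, then the game of winning $r$ independent copies simultaneously has entangled value at most $(1-C_1(1-v)^{C_2})^{r/2}$.

The transformations below are standard, and we include them to fix the parameters.

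We may assume that every question pair of positive probability has an accepted answer pair. Otherwise the machine does not halt, and we substitute the game in which one player must guess the other's uniformly random bit.

*Step 1: A projection game.* Draw the original questions $(x_1,x_2)$ and a uniform index $i\in\{1,2\}$. Alice receives $(x_1,x_2)$ and answers with an accepted pair. Bob receives $(i,x_i)$ and must give the $i$th component of her answer. If the machine halts, products of the commuting projectors show that this game is perfect.

Suppose the machine does not halt, and a strategy with state $\psi$ wins with probability $1-\epsilon$. By dilation, we may take its measurements to be projective. For each $i$, it fails with probability at most $2\epsilon$.

Let $A_a^{x_1x_2}$ be Alice's projector for first component $a$, and let $B_a^{x_1}$ be Bob's projector when $i=1$. Then
$$\mathbb E\sum_a\|(A_a^{x_1x_2}\otimes I-I\otimes B_a^{x_1})\psi\|^2\le4\epsilon.$$
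If $x_2'$ is an independent copy of $x_2$ given $x_1$, the triangle inequality gives
$$\mathbb E\sum_a\|((A_a^{x_1x_2}-A_a^{x_1x_2'})\otimes I)\psi\|^2\le16\epsilon.$$

Play the original game as follows. The first player samples $x_2'$ and measures $\{A_a^{x_1x_2'}\}$. The second uses Bob's measurement for $i=2$. With $x_2$ in place of $x_2'$, the losing probability would be at most $2\epsilon$. Applying the triangle inequality to the vectors indexed by rejected answers, the actual losing probability is at most
$$(\sqrt{2\epsilon}+4\sqrt\epsilon)^2\le30\epsilon.$$
It is also at least $1/2$. Hence the projection game has entangled value at most $59/60$.

*Step 2: Repetition and smoothing.* Choose $r$ so that $r$-fold repetition reduces any value of at most $59/60$ to at most $\zeta$. Let $\alpha$ bound the number of Alice's answers to a question, put $t=\alpha^r$, and take an integer $m\ge rt^2/\zeta$.

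Alice receives $m$ independent questions and answers all of them. A uniformly random set of $r$ positions is chosen and revealed to Bob. In these positions he receives the corresponding Bob questions and must give the projections of Alice's answers. In the other positions he receives Alice's own questions and must reproduce her answers.

The new projections are at most $t$-to-one. Two distinct answers of Alice differ in some position, and can have the same projection only if that position is chosen. This has probability $r/m\le\zeta/t^2$.

Tensor products of projectors show that perfection is preserved. The value is at most that of the $r$-fold repetition, because players of the repeated game can generate the set of positions and the remaining questions from shared randomness.

*Step 3: Uniformity.* Split each of Alice's questions into equally likely copies, in number proportional to its rational probability. This preserves perfection and the two conditions on the projections. It preserves the value because Alice could have drawn the copy index herself. □

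## Appendix III
## Proof of Claim 4

Choose constants, depending only on $\rho$ and $\eta$, in the following order:

- $K_1\ge1$ with $\rho\sqrt{2/K_1}\le\eta/4$;
- $\omega>0$ with $3K_1\sqrt{\omega(1+\rho)}\le\eta/32$;
- $K_3=K_1e^{2\rho/\omega}$;
- $\zeta>0$ with $2K_3(1+\rho)\sqrt\zeta\le\eta/32$ and $\zeta<\eta/(16K_1K_3)$.

Suppose that a precoder $W$ of power at most $\rho|U|$ has average rate at least $\Gamma_k(\rho)+\eta$. We will construct a strategy that wins with probability greater than $\zeta$. By (7), we may assume that $W$ is consistent. Put
$$S_u=\sum_aW_{u,a}W_{u,a}^H,\qquad\tilde S_u=\sum_aW_{u,a}^HW_{u,a},$$
so that $\mathbb E_u\operatorname{tr}S_u=\mathbb E_u\operatorname{tr}\tilde S_u\le\rho T$.

*Step 1: Two truncation levels.* Let $T\,d(K)$ be the expected total number of eigenvalues of $S_u$ and $\tilde S_u$ that exceed $K$. Then
$$\int_0^\infty d(K)\,dK\le2\rho,\qquad d(K)\le2\rho/K.$$
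Some $K_2\in[K_1,K_3]$ satisfies $K_2\,d(K_2)\le\omega$. Otherwise the integral would exceed $\omega\log(K_3/K_1)=2\rho$.

The *truncation of $u$ at level $K$* is the family $V_a=EW_{u,a}F$, where $E$ and $F$ are the spectral projectors of $S_u$ and $\tilde S_u$ for the interval $[0,K]$. It depends only on $u$ and $K$, and satisfies
$$\sum_aV_aV_a^H\preceq KI,\qquad\sum_aV_a^HV_a\preceq KI.$$
From now on, $E$, $F$ and $V_a$ refer to $u$ at level $K_1$.

*Step 2: A high rate forces large coefficients.* For any $G$, the matrix $G-EGF$ has rank at most $r=\operatorname{rank}(I-E)+\operatorname{rank}(I-F)$. Its singular values therefore satisfy $\sigma_{j+r}(G)\le\sigma_j(EGF)$. Since $\log(1+\sigma^2)\le\sigma$,
$$f(G)-f(EGF)\le\sum_{j\le r}\sigma_j(G)\le\sqrt r\,\|G\|_F.\tag{13}$$
The same final bound holds for $f^{\rm w}$, because passing to $\widehat G$ doubles both the rank bound and the squared norm. By Cauchy–Schwarz, truncation lowers the average rate by at most $\sqrt{d(K_1)\rho}\le\eta/4$.

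Next we use Lindeberg's replacement argument to show
$$\Big|\mathbb Ef\Big(\sum_az_aV_a\Big)-\mathbb Ef\Big(\sum_ag_aV_a\Big)\Big|\le3\sum_a\|V_aV_a^H\|_F^2.\tag{14}$$
Write $f(G)=\log\det(I+\mathrm i\mathcal D(G))$, where
$$\mathcal D(G)=\begin{bmatrix}0&G\\G^H&0\end{bmatrix}.$$
The inverse of $I+\mathrm i\mathcal D(G)$ has operator norm at most one. Hence the fourth derivative of $f$ along a real line with direction $V$ is bounded in modulus by
$$6\operatorname{tr}\mathcal D(V)^4=12\|VV^H\|_F^2.$$
For $f^{\rm w}$ the bound is at most twice this, since $\|\widehat V^H\widehat V\|_F\le2\|V^HV\|_F$.

In either case, the third-order Taylor expansion in a scalar $z$ multiplying $V_a$ has remainder at most $|z|^4\|V_aV_a^H\|_F^2$. The variables $z_a$ and $g_a$ have the same mixed moments through order three, and $\mathbb E|z_a|^4+\mathbb E|g_a|^4=3$. Replacing them one at a time proves (14).

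For each $u$, the family $(V_a)$ is a precoder with at most $k$ streams and power at most $\operatorname{tr}S_u/T$. By concavity of $\Gamma_k$, the Gaussian term in (14) averages over $u$ to at most $T\,\Gamma_k(\rho)$. Therefore
$$\frac1T\,\mathbb E_u\sum_a\|V_aV_a^H\|_F^2\ge\frac\eta4.\tag{15}$$

*Step 3: The strategy.* Draw $(u,y)$ from $\mu$, and draw $u'$ independently from $\mu(\cdot\mid y)$. Let $E'$, $F'$ and $V'_{a'}$ be the truncation of $u'$ at level $K_2$. Define
$$L_b=\sum_{\pi_{uy}(a)=b}V_aV_a^H,\qquad\tilde L_b=\sum_{\pi_{uy}(a)=b}V_a^HV_a,\qquad L_b'=\sum_{\pi_{u'y}(a')=b}V'_{a'}V_{a'}'^H.$$
For random families of matrices indexed by $b$, use the inner product
$$\langle L,L'\rangle=\frac1T\,\mathbb E\sum_b\operatorname{Re}\operatorname{tr}(L_b^HL_b')$$
and its norm $\|\cdot\|$.

The players share the maximally entangled state on $\mathbb C^T\otimes\mathbb C^T$. Alice uses the measurement operators $V_aV_a^H/K_1$. Bob samples $u'$ and uses the transposes of $L_b'/K_2$. Each player completes the measurement by assigning the remaining positive operator to an arbitrary answer. Their winning probability is at least
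$$\frac{\langle L,L'\rangle}{K_1K_2}.\tag{16}$$
If $W$ is diagonal, so are all these operators, and a shared uniform index in $\{1,\dots,T\}$ implements the strategy without entanglement.

It remains to prove $\langle L,L'\rangle\ge\eta/16$. Positivity, (15), and $L_b'\preceq K_2I$ give
$$\|L\|\ge\delta:=\frac{\sqrt\eta}2,\qquad\|L'\|\le\sqrt{K_2\rho}.\tag{17}$$

*Step 4: Smoothness.* Let $\Omega_b$ be the sum (5), which is the same for $u$ and $u'$. Put
$$C_b=E\Omega_bF=\sum_{\pi_{uy}(a)=b}V_a,\qquad C_b'=E'\Omega_bF'.$$
The difference $C_bC_b^H-L_b$ is a sum of at most $t^2$ cross terms. Hence
$$\sum_b\|C_bC_b^H-L_b\|_F^2\le t^2\sum_{a\ne a'}\mathbf 1\{\pi_{uy}(a)=\pi_{uy}(a')\}\operatorname{tr}(V_a^HV_aV_{a'}^HV_{a'}).$$
The traces are nonnegative and do not depend on $y$. Given $u$, the right side therefore has expectation at most
$$\zeta\operatorname{tr}\Big(\sum_aV_a^HV_a\Big)^2\le\zeta K_1\operatorname{tr}S_u.$$
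The same argument applies to the adjoints, and to $u'$ at level $K_2$. With $\nu=\sqrt{\zeta K_2\rho}$, we obtain
$$\|CC^H-L\|\le\nu,\qquad\|C^HC-\tilde L\|\le\nu,\qquad\|C'C'^H-L'\|\le\nu.\tag{18}$$

*Step 5: Comparing the truncations.* Let $E_0$ project onto the intersection of the ranges of $E$ and $E'$, and define $F_0$ likewise. The projectors $E_1=E-E_0$ and $F_1=F-F_0$ have ranks at most those of $I-E'$ and $I-F'$. Each thus has expected rank at most $T\,d(K_2)$. Set
$$Z_b=E_0\Omega_bF_0\Omega_b^HE_0.$$
Since $F'\succeq F_0$, we have $E_0C_b'C_b'^HE_0\succeq Z_b\succeq0$. Also $Z_b=E_0Z_bE_0$. It follows that
$$\langle Z,C'C'^H\rangle\ge\|Z\|^2.\tag{19}$$

On the other hand, $Z$ is close to $L$. Indeed,
$$L_b-Z_b=(E_1L_b+E_0L_bE_1)+E_0(L_b-C_bC_b^H)E_0+E_0C_bF_1C_b^HE_0.$$
Since $\sum_bL_b^2\preceq K_1^2I$, the first family on the right has norm at most $2K_1\sqrt{d(K_2)}$. By (18), the second has norm at most $\nu$.

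For the third, note that $\|C_bF_1C_b^H\|_F=\|F_1C_b^HC_bF_1\|_F$. By positivity,
$$\sum_b\|F_1\tilde L_bF_1\|_F^2\le\Big\|F_1\Big(\sum_b\tilde L_b\Big)F_1\Big\|_F^2\le K_1^2\operatorname{rank}F_1.$$
With (18), the third family has norm at most $K_1\sqrt{d(K_2)}+\nu$. Altogether,
$$\|L-Z\|\le\xi:=3K_1\sqrt{d(K_2)}+2\nu.\tag{20}$$

Our choice of constants gives
$$\xi\sqrt{K_2(1+\rho)}\le\frac\eta{16}=\frac{\delta^2}4.$$
In particular $\xi\le\delta/8$ and $\nu\le\delta/16$, so $\|Z\|\ge7\delta/8$. Combining (17)–(20),
$$\begin{aligned}\langle L,L'\rangle&=\langle Z,C'C'^H\rangle+\langle Z,L'-C'C'^H\rangle+\langle L-Z,L'\rangle\\&\ge\|Z\|(\|Z\|-\nu)-\xi\sqrt{K_2\rho}\\&\ge\frac78\cdot\frac{13}{16}\,\delta^2-\frac{\delta^2}4\ >\ \frac\eta{16}.\end{aligned}$$
By (16), the players win with probability greater than $\eta/(16K_1K_3)>\zeta$. This contradicts the hypothesis on the game. □
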